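\documentclass{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\PG}{\Pi_{\Gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\GMOPCGM}{{\small\texttt{GMOPCGM}}}
\newcommand{\GCGPM}{{\small\texttt{GCGPM}}}

\title{Optimal projection methods for convex constrained monotone\\
equations with an arbitrary modulus of continuity}
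\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Hamiss, Alshahrani and Syed states that a spectral conjugate gradient projection method for a continuous monotone equation $G(x)=0$, $x\in\Gamma$, satisfies $\liminf_k\norm{G(x_k)}=0$. We replace this conclusion by an optimal complexity bound. With a safeguarded line search, the whole sequence converges to a solution, and a feasible point with residual at most $\eps$ is reached after $O((D/\omega^{-1}(c\eps))^2)$ evaluations. Here $D$ is the initial distance to a solution, $\omega$ is a local modulus of continuity of $G$, and $c<1$ can be taken arbitrarily close to $1$. The method uses neither $D$ nor $\omega$. We then prove matching lower bounds for every modulus, even when $\Gamma$ is a half-space or the nonnegative orthant. For $\nu$-H\"older mappings with constant $H$, the deterministic minimax complexity in every dimension $n\ge2$ is of order $n\ln(1+(HD^\nu/\eps)^{2/\nu}/n)$. In high dimension the projection method is optimal, also among randomized algorithms. Thus the accelerated rates known for unconstrained equations and for variational inequalities are impossible for constrained equations.
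\end{abstract}

\noindent\textit{Keywords:} Monotone equations, convex constraints, hyperplane projection, spectral conjugate gradient method, modulus of continuity, evaluation complexity, lower bounds.

\medskip
\noindent\textit{MSC 2020:} 65H10, 47H05, 65Y20, 90C60

\section{Introduction}\label{sec:intro}

Let $\Gamma\subset\R^n$ be a nonempty closed convex set, and let $G\colon\R^n\to\R^n$ be continuous and monotone. This paper concerns the constrained equation
\begin{equation}\label{eq:problem}
  G(x)=0,\qquad x\in\Gamma .
\end{equation}
A point $x\in\Gamma$ with $\norm{G(x)}\le\eps$ is called an \emph{$\eps$-solution}. This is the usual stopping test for~\eqref{eq:problem}, and we ask how many evaluations of $G$ are needed to meet it.

Most large-scale methods for~\eqref{eq:problem} descend from the hyperplane projection scheme of Solodov and Svaiter~\cite{SS}, which Wang et al.~\cite{WWX} carried over to convex constraints. Convergence under continuity alone goes back to this line of work. It has since been proved for various conjugate gradient (CG) directions and for pseudomonotone mappings~\cite{IKAA,IAA}. Hamiss et al.~\cite{HAS} recently introduced two spectral CG methods, \GMOPCGM{} and \GCGPM. Their main theorem states that \GMOPCGM{} satisfies $\liminf_k\norm{G(x_k)}=0$ whenever~\eqref{eq:problem} is solvable. For \GCGPM{} they assume Lipschitz continuity, and they leave the non-Lipschitz pseudomonotone case for future work. Neither theorem gives a rate.

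Rates are known for neighboring problems. For variational inequalities with $\nu$-H\"older mappings, Dang and Lan~\cite{DL} obtained the residual rate $O(k^{-\nu/2})$ for extragradient methods, that is, $O(\eps^{-2/\nu})$ evaluations. For monotone mappings this can be accelerated. In the Lipschitz case the optimal order is $\eps^{-1}$, both for unconstrained equations and for variational inequalities~\cite{Dia,YR,COZ}. In the H\"older case Zhang~\cite{Zhang} obtained the rate $k^{-(3\nu-1)/2}$ up to a logarithm, which is faster than $k^{-\nu/2}$ when $\nu>1/2$.

These accelerated methods do not solve~\eqref{eq:problem}. They control the distance from $-G(x)$ to the normal cone of $\Gamma$ at $x$, and this distance can vanish while $\norm{G(x)}$ is large. To our knowledge, the optimal complexity of~\eqref{eq:problem} has not been determined. We determine it here, and it turns out that acceleration is impossible. Let $\omega$ be a modulus of continuity of $G$, let $D$ bound the initial distance to a solution, and for $\sigma\in(0,1)$ put
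\begin{equation}\label{eq:radii}
  r_\pm=\omega^{-1}\bigl(\eps\sqrt{1\pm\sigma^2}\,\bigr),
  \qquad \Phi_n(Q)=n\ln(1+Q/n).
\end{equation}
Our results are the following.
\begin{enumerate}[label=(\roman*)]
  \item With a safeguarded line search, the projection method converges to a solution and finds an $\eps$-solution in $O((D/(\sigma r_-))^2)$ evaluations, plus a logarithmic start-up term (Theorem~\ref{thm:conv}). This holds for both directions of~\cite{HAS}, and indeed for any direction. It needs only continuity and a condition weaker than pseudomonotonicity.
  \item For every modulus and every $n\ge2$, the deterministic minimax number $\cN(\eps)$ of evaluations satisfies
  \begin{equation}\label{eq:main}
    \frac19\,\Phi_n\!\left(\Bigl(\frac{\sigma D}{18\,r_+}\Bigr)^{2}\right)
    \;\le\;\cN(\eps)\;\le\;
    1+7\,\Phi_n\!\left(\Bigl(\frac{8D}{\sigma r_-}\Bigr)^{2}\right)
  \end{equation}
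  (Theorems~\ref{thm:lower} and~\ref{thm:minimax}). The upper bound holds for every $\Gamma$. The lower bound holds for every $\Gamma$ whose boundary is flat around the starting point, such as a half-space or $\R^n_+$.
  \item In high dimension the lower bound also holds for randomized algorithms (Theorem~\ref{thm:random}).
  \item For H\"older mappings the two sides of~\eqref{eq:main} have the same order. The dimension-free complexity is exactly of order $\eps^{-2/\nu}$, and the method in (i) attains it for all $\nu\in(0,1]$ simultaneously (Corollary~\ref{cor:holder}).
\end{enumerate}

The analysis in (i) is a quantitative form of the argument of~\cite{SS}. The main new ingredient is in (ii) and (iii). It is a construction, based on one pass of bubble sort, that turns a nonsmooth maximum of convex functions into a bounded monotone mapping with a prescribed modulus of continuity, without exposing the later functions in the maximum. It allows us to use the resisting oracles of Nemirovski and Yudin~\cite{NY}.

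Section~\ref{sec:prelim} fixes the assumptions and the complexity model. The method is described in Section~\ref{sec:method} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:opt} proves~\eqref{eq:main} and the randomized bound, Section~\ref{sec:app} treats specific moduli, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We use the Euclidean norm and inner product. The closed ball with center $x$ and radius $t$ is $B(x,t)$. We write $a_+=\max\{a,0\}$, $G_k=G(x_k)$, and $S^*=\{x\in\Gamma:G(x)=0\}$. The projection $\PG$ onto $\Gamma$ is nonexpansive and satisfies
\begin{equation}\label{eq:proj}
  \ip{y-\PG(y)}{x-\PG(y)}\le0,\qquad y\in\R^n,\ x\in\Gamma .
\end{equation}
The function $\Phi_n$ is increasing and concave, and $\Phi_n(0)=0$. Hence $\Phi_n(cQ)$ lies between $\Phi_n(Q)$ and $c\,\Phi_n(Q)$ for every $c>0$. Also $\Phi_n(Q)\le Q$ for all $Q\ge0$, and $\Phi_n(Q)\ge Q\ln2$ for $0\le Q\le n$.

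\begin{definition}
The mapping $G$ is \emph{monotone} if $\ip{G(x)-G(y)}{x-y}\ge0$ for all $x,y$. A \emph{modulus} is a concave increasing bijection $\omega$ of $[0,\infty)$ onto itself. We say that $G$ \emph{has modulus $\omega$} on a set if $\norm{G(x)-G(y)}\le\omega(\norm{x-y})$ for all $x,y$ in that set.
\end{definition}

A continuous mapping has a modulus on every ball. Indeed, by uniform continuity and boundedness, for each $\eta>0$ there is $L_\eta\ge0$ with $\norm{G(x)-G(y)}\le\eta+L_\eta\norm{x-y}$ on the ball, and one can take $\omega(t)=t+\inf_{\eta>0}(\eta+L_\eta t)$.

\begin{definition}\label{def:complexity}
Fix $\Gamma$, $x_0\in\Gamma$, $D>0$ and a modulus $\omega$. Let $\cM$ be the class of monotone mappings that have modulus $\omega$ on $\R^n$ and a zero in $\Gamma\cap B(x_0,D)$. An \emph{algorithm} knows $\Gamma,x_0,D,\omega,\eps$ and evaluates $G$ at adaptively chosen points of $\R^n$, feasible or not. Its \emph{cost} is the number of evaluations up to and including the first one at an $\eps$-solution. We denote by $\cN(\eps)$ the least worst-case cost over $\cM$ of a deterministic algorithm.
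\end{definition}

Memory and arithmetic are unrestricted in this model. Allowing an output at which $G$ has not been evaluated changes the cost by at most one. The upper bounds use two assumptions.

\begin{assumption}\label{A1}
$G$ is continuous and $S^*\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{A2}
$\ip{G(z)}{z-x^*}\ge0$ for all $z\in\R^n$ and $x^*\in S^*$.
\end{assumption}

Every monotone or pseudomonotone mapping satisfies Assumption~\ref{A2}. The next assumption is used only for the lower bounds.

\begin{assumption}\label{A3}
$n\ge2$, and there is a unit vector $e$ such that
\[
  \{x\in B(x_0,D):\ip{e}{x-x_0}=0\}\;\subset\;\Gamma\;\subset\;\{x:\ip{e}{x-x_0}\ge0\}.
\]
\end{assumption}

Examples are a hyperplane, a half-space with $x_0$ on its boundary, and $\R^n_+$ or $[0,2D]^n$ with $x_0=(D,\dots,D,0)$.

\section{The proposed method}\label{sec:method}

We first recall the \GMOPCGM{} direction of~\cite{HAS}. Let $z_{k-1}$ be the previous accepted trial point. Put $s_{k-1}=z_{k-1}-x_{k-1}$ and $v_{k-1}=G_k-G_{k-1}+\tau s_{k-1}$, where $\tau>0$. Then $p_0=-G_0$ and
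\begin{equation}\label{eq:dir}
\begin{split}
  p_k&=-\Bigl(\lambda_k+\theta_k\frac{G_k^Tp_{k-1}}{\norm{G_k}^2}\Bigr)G_k+\theta_kp_{k-1},\\
  \theta_k&=\frac{1}{p_{k-1}^Tv_{k-1}}\Bigl(v_{k-1}-\lambda_k\frac{s_{k-1}^Tv_{k-1}}{\norm{s_{k-1}}^2}\,s_{k-1}\Bigr)^TG_k ,
\end{split}
\end{equation}
where $\lambda_k$ is a Barzilai--Borwein ratio clipped to a fixed positive interval.

\begin{remark}\label{rem:safeguard}
This direction needs a safeguard. Take $\Gamma=\R^2$, $G(a,b)=(a+2b,\,2a+5b)$ and $x_0=(5,-2)$. Run \cite[Algorithm~1]{HAS} with the parameters $\beta=\zeta=1/2$, $\gamma=\zeta_1=\zeta_2=1$ and $\tau=3/5$. Then $p_0=(-1,0)$, $z_0=(4.5,-2)$, $x_1=(4.9,-1.8)$, $G_1=(1.3,0.8)$ and $v_0=(0,0.8)$. Hence $p_0^Tv_0=0$ and $p_1$ is undefined. Moreover, the proof of \cite[Theorem~1]{HAS} uses boundedness of $\{p_k\}$, whereas the descent inequality invoked there bounds $\norm{p_k}$ only from below. We use no result of~\cite{HAS} in what follows.
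\end{remark}

We place the safeguard in the line search. A trial point $z$ is accepted when the cosine of the angle between $G(z)$ and $x_k-z$ exceeds $\sigma$; this is related to the relative error test of~\cite{SS2}. At each radius the CG direction is tried first and $-G_k$ second. The radius is doubled between iterations, as in Nesterov's universal methods~\cite{Nes}. The following lemma shows when the second trial succeeds.

\begin{lemma}\label{lem:angle}
Let $g=G(x)\ne0$, $t>0$ and $z=x-tg/\norm g$. If $\norm{G(z)-g}<\sqrt{1-\sigma^2}\,\norm g$, then
$\ip{G(z)}{x-z}>\sigma t\norm{G(z)}$.
\end{lemma}
\begin{proof}
We have
\[
  2\ip{G(z)}{g}=\norm{G(z)}^2+\norm g^2-\norm{G(z)-g}^2
  >\norm{G(z)}^2+\sigma^2\norm g^2\ge2\sigma\norm{G(z)}\norm g .
\]
Multiply by $t/(2\norm g)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Safeguarded spectral CG projection method}\label{alg:main}
\begin{algorithmic}[1]
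  \State Choose $x_0\in\Gamma$, $\beta>0$, $\sigma\in(0,1)$, $\gamma\in(0,2)$. Set $\beta_0\gets\beta$ and $k\gets0$.
  \While{$G_k\ne0$}
    \State Compute $p_k$ by~\eqref{eq:dir}, or by any other rule that needs no further evaluation of $G$.
    \State If $p_k$ is undefined or zero, set $p_k\gets-G_k$.
    \State For $t=\beta_k,\beta_k/2,\beta_k/4,\dots$, try $z=x_k+tp_k/\norm{p_k}$ and then $z=x_k-tG_k/\norm{G_k}$, until
    \begin{equation}\label{eq:test}
      \ip{G(z)}{x_k-z}>\sigma t\norm{G(z)} .
    \end{equation}
    \State Call the accepted pair $(t_k,z_k)$. If $z_k$ is of the second kind, reset $p_k\gets-G_k$.
    \State Set $\mu_k\gets\ip{G(z_k)}{x_k-z_k}/\norm{G(z_k)}^2$ and $x_{k+1}\gets\PG(x_k-\gamma\mu_kG(z_k))$.
    \State Set $\beta_{k+1}\gets2t_k$ and $k\gets k+1$.
  \EndWhile
\end{algorithmic}
\end{algorithm}

If $G$ is continuous, Lemma~\ref{lem:angle} shows that every line search is finite. The strict inequality~\eqref{eq:test} forces $G(z_k)\neq0$, so Algorithm~\ref{alg:main} is well defined. With either direction of~\cite{HAS} it stores a fixed number of vectors.

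\section{Convergence analysis}\label{sec:conv}

In the next two lemmas, Assumptions~\ref{A1} and~\ref{A2} hold and the sequences come from Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:fejer}
For every $x^*\in S^*$,
\begin{equation}\label{eq:fejer}
  \norm{x_{k+1}-x^*}^2\le\norm{x_k-x^*}^2-\gamma(2-\gamma)\sigma^2t_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
Assumption~\ref{A2} gives $\ip{G(z_k)}{x_k-x^*}\ge\ip{G(z_k)}{x_k-z_k}=\mu_k\norm{G(z_k)}^2$. Since $\mu_k>0$ and $\PG$ is nonexpansive,
\[
  \norm{x_{k+1}-x^*}^2\le\norm{x_k-\gamma\mu_kG(z_k)-x^*}^2
  \le\norm{x_k-x^*}^2-\gamma(2-\gamma)\mu_k^2\norm{G(z_k)}^2 .
\]
By~\eqref{eq:test}, $\mu_k\norm{G(z_k)}>\sigma t_k$.
\end{proof}

\begin{lemma}\label{lem:radius}
Let $x^*\in S^*\cap B(x_0,D)$, and let $G$ have modulus $\omega$ on $B(x^*,2D)$. If $\norm{G_k}>\eps$ for $0\le k<K$, then
\[
  t_k\ge\min\{2^k\beta,\ r_-/2\},\qquad 0\le k<K .
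\]
\end{lemma}
\begin{proof}
Let $K\ge1$. Since $\omega(D)\ge\norm{G_0-G(x^*)}>\eps$, we have $r_-<D$. By Lemma~\ref{lem:fejer}, $x_k\in B(x^*,D)$. For $t\le r_-$ the point $z=x_k-tG_k/\norm{G_k}$ therefore lies in $B(x^*,2D)$, and
\[
  \norm{G(z)-G_k}\le\omega(r_-)=\sqrt{1-\sigma^2}\,\eps<\sqrt{1-\sigma^2}\,\norm{G_k}.
\]
By Lemma~\ref{lem:angle}, the search stops no later than at the first radius $t\le r_-$. Hence $t_k\ge\min\{\beta_k,r_-/2\}$. Since $\beta_{k+1}=2t_k$, the claim follows by induction.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. For any choice of the directions $p_k$, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}[label=(\alph*)]
  \item Let $x^*\in S^*\cap B(x_0,D)$, and let $\omega$ be any modulus of $G$ on $B(x^*,2D)$. For every $\eps>0$, an iterate that is an $\eps$-solution is found after at most
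  \begin{equation}\label{eq:count}
    1+\frac{20}{\gamma(2-\gamma)}\Bigl(\frac{D}{\sigma r_-}\Bigr)^2+5\Bigl|\log_2\frac{\beta}{r_-}\Bigr|
  \end{equation}
  evaluations of $G$, rejected trials included.
  \item Either the algorithm stops at a point of $S^*$, or the whole sequence $\{x_k\}$ converges to a point of $S^*$ and $\norm{G_k}\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) All iterates lie in $\Gamma$, and we may assume $\norm{G_0}>\eps$. Let $K\ge1$ be such that $\norm{G_k}>\eps$ for all $k<K$. At most $(\log_2(r_-/\beta))_+$ indices $k\ge0$ satisfy $2^k\beta<r_-/2$. For every other index $k<K$, Lemma~\ref{lem:radius} gives $t_k\ge r_-/2$. Summing~\eqref{eq:fejer} yields
\begin{equation}\label{eq:K}
  K\le\frac{4}{\gamma(2-\gamma)}\Bigl(\frac{D}{\sigma r_-}\Bigr)^2+\Bigl(\log_2\frac{r_-}{\beta}\Bigr)_+ .
\end{equation}
So there is a first index $K$ with $\norm{G_K}\le\eps$, and it satisfies~\eqref{eq:K}.

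Write $t_k=2^{-i_k}\beta_k$ and $I=\sum_{k<K}i_k$. Then $2^{K-1-I}\beta=t_{K-1}\ge\min\{\beta,r_-/2\}$, so $I\le K+(\log_2(\beta/r_-))_+$. Iteration $k$ uses at most $2(i_k+1)$ evaluations at trial points and one at $x_{k+1}$. Including $G_0$, the total is at most
\[
  1+3K+2I\le1+5K+2\bigl(\log_2(\beta/r_-)\bigr)_+ .
\]
Together with~\eqref{eq:K}, this gives~\eqref{eq:count}.

(b) Suppose the algorithm does not stop, so that $G_k\neq0$ for all $k$. Since $G$ has a modulus on every ball, (a) applies for every $\eps>0$ and gives $\liminf_k\norm{G_k}=0$. The iterates are bounded, so by continuity a subsequence converges to some $\bar x\in S^*$. By Lemma~\ref{lem:fejer}, $\norm{x_k-\bar x}$ is nonincreasing. Hence $x_k\to\bar x$ and $G_k\to0$.
\end{proof}

\section{Optimality analysis}\label{sec:opt}

We first construct the hard mappings. Fix $h>0$ and an integer $J\ge1$. For $y=(y_0,\dots,y_J)\in\R^{J+1}$, put $\bar y=\max_{1\le i\le J}y_i$ and define
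\begin{equation}\label{eq:running}
  c_0=\max\{y_0,\ \bar y-h\},\qquad c_i=\max\{c_{i-1},y_i\},\qquad \delta_i=c_i-c_{i-1}\qquad(1\le i\le J).
\end{equation}
The numbers $\delta_i\ge0$ are the increments of a running maximum. Since $c_J=\max\{c_0,\bar y\}$, their sum is
\begin{equation}\label{eq:Lambda}
  \Lambda=\sum_{i=1}^J\delta_i=\min\{h,\ (\bar y-y_0)_+\}.
\end{equation}

\begin{lemma}\label{lem:sort}
The mapping $E(y)=(-\Lambda,\delta_1,\dots,\delta_J)$ is monotone and $2$-Lipschitz on $\R^{J+1}$.
\end{lemma}
\begin{proof}
Let $T_i$ replace the pair of coordinates $(y_0,y_i)$ by $(\max\{y_0,y_i\},\min\{y_0,y_i\})$. Sorting two pairs in the same order preserves their norms and does not decrease their inner product. So each $T_i$ is nonexpansive, and so is $T=T_J\circ\dots\circ T_1$.

Put $\hat y=(c_0,y_1,\dots,y_J)$ and apply $T$ to it. After step $i$, coordinate $0$ equals $c_i$ and coordinate $i$ equals $\min\{c_{i-1},y_i\}=y_i-\delta_i$. Hence $T(\hat y)=\hat y-E(y)$. Let $y'$ be a second point, and mark its quantities with primes. Expanding $\norm{T(\hat y)-T(\hat y')}^2\le\norm{\hat y-\hat y'}^2$ gives
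\[
  \ip{E(y)-E(y')}{\hat y-\hat y'}\ge\tfrac12\norm{E(y)-E(y')}^2 .
\]
Let $\xi=c_0-y_0\ge0$. If $\xi>\xi'$, then $\xi>0$, so $\bar y-y_0>h$ and $\Lambda=h\ge\Lambda'$. By symmetry, $(\Lambda-\Lambda')(\xi-\xi')\ge0$ in all cases. Therefore
\begin{align*}
  \ip{E(y)-E(y')}{y-y'}&=\ip{E(y)-E(y')}{\hat y-\hat y'}+(\Lambda-\Lambda')(\xi-\xi')\\
  &\ge\tfrac12\norm{E(y)-E(y')}^2 .
\end{align*}
This proves monotonicity, and the Cauchy--Schwarz inequality gives the Lipschitz bound.
\end{proof}

Now fix $\omega$, $\eps>0$ and $\sigma\in(0,1)$, and set
\begin{equation}\label{eq:params}
  \kappa=\frac\sigma2,\qquad h=3r_+,\qquad A=\frac{\omega(r_+)}{\sqrt{1+\kappa^2}},\qquad
  Q=\Bigl(\frac{\kappa D}{3h}\Bigr)^2=\Bigl(\frac{\sigma D}{18\,r_+}\Bigr)^2 .
\end{equation}
Since $\omega(r_+)=\eps\sqrt{1+\sigma^2}$, we have $A>\eps$. Write points of $\R^n$ as $x=(u,w)\in\R^{n-1}\times\R$. An ordered list $f_1,\dots,f_J$ of differentiable convex functions on $\R^{n-1}$ is called \emph{admissible} if
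\begin{itemize}[nosep]
  \item each $\nabla f_i$ is bounded in norm by $\kappa$ and is $(1/h)$-Lipschitz, and
  \item the Jacobian of $(f_1,\dots,f_J)$ has spectral norm at most $1$ everywhere.
\end{itemize}
For such a list, put $f=\max_if_i$ and $Y(u,w)=(-w,f_1(u),\dots,f_J(u))$. Let $dY$ be the Jacobian of $Y$, and define
\begin{equation}\label{eq:hard}
  G(x)=\frac Ah\,dY(x)^TE(Y(x))=\frac Ah\Bigl(\sum_{i=1}^J\delta_i\nabla f_i(u),\ \Lambda\Bigr),
\end{equation}
where $\delta_i$ and $\Lambda$ are evaluated at $Y(x)$.

\begin{lemma}\label{lem:hard}
For an admissible list, the mapping~\eqref{eq:hard} has the following properties.
\begin{enumerate}[label=(\alph*), nosep]
  \item $G$ is monotone and has modulus $\omega$ on $\R^n$.
  \item If $f(u)\le0$, then $G(u,0)=0$. If $f(u)\ge h$ and $w\ge0$, then $\norm{G(u,w)}>\eps$.
  \item If $f(u)=\max_{i\le j}f_i(u)$, then for every $w$ the value $G(u,w)$ is the same as for the shorter list $f_1,\dots,f_j$.
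\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x=(u,w)$ and $x'=(u',w')$. Convexity and $\delta_i,\delta_i'\ge0$ give
\[
  \ip{\delta_i\nabla f_i(u)-\delta_i'\nabla f_i(u')}{u-u'}\ge(\delta_i-\delta_i')\bigl(f_i(u)-f_i(u')\bigr).
\]
Sum over $i$ and add $(\Lambda-\Lambda')(w-w')$. By Lemma~\ref{lem:sort},
\[
  \ip{G(x)-G(x')}{x-x'}\ge\frac Ah\ip{E(Y(x))-E(Y(x'))}{Y(x)-Y(x')}\ge0 .
\]

Next let $t=\norm{x-x'}$. We have
\[
  \frac hA\bigl(G(x)-G(x')\bigr)=dY(x)^T\bigl(E(Y(x))-E(Y(x'))\bigr)
  +\Bigl(\sum_i\delta_i'\bigl(\nabla f_i(u)-\nabla f_i(u')\bigr),\ 0\Bigr).
\]
The first term has norm at most $2t$, because $\norm{dY}\le1$ everywhere. The second has norm at most $\Lambda't/h\le t$. So for $t\le r_+$, concavity of $\omega$ gives
\[
  \norm{G(x)-G(x')}\le\frac{3At}{h}\le\frac{t}{r_+}\,\omega(r_+)\le\omega(t).
\]
For $t\ge r_+$ we use instead
\[
  \frac{h^2}{A^2}\norm{G(x)-G(x')}^2\le\kappa^2(\Lambda+\Lambda')^2+(\Lambda-\Lambda')^2\le(1+\kappa^2)h^2 .
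\]
The last inequality holds because a convex function of $(\Lambda,\Lambda')\in[0,h]^2$ is largest at a vertex, and $4\kappa^2\le1$. Hence $\norm{G(x)-G(x')}\le\omega(r_+)\le\omega(t)$.

(b) By~\eqref{eq:Lambda}, $\Lambda=\min\{h,(f(u)+w)_+\}$. In the first case $\Lambda=0$, so all $\delta_i$ vanish. In the second case $\Lambda=h$, so the last component of $G$ equals $A>\eps$.

(c) Both lists give the same $\bar y$, and hence the same $c_0,\dots,c_j$. Since $c_j\ge f(u)$, we have $\delta_i=0$ for $i>j$.
\end{proof}

Property (c) requires no gap between the earlier and the later functions; ties are allowed. This lets us use the coordinate adversary of Nemirovski and Yudin~\cite{NY} (see also~\cite{BGP}), repeated on a decreasing sequence of scales.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{A3} holds. For every modulus $\omega$, every $\eps>0$ and every $\sigma\in(0,1)$,
\[
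  \cN(\eps)\ge\tfrac19\,\Phi_n(Q),\qquad Q=\bigl(\sigma D/(18\,r_+)\bigr)^2 .
\]
\end{theorem}
\begin{proof}
After a rigid motion, $x_0=0$ and $e$ is the last coordinate vector. Thus $\Gamma\subset\{w\ge0\}$, and $(u,0)\in\Gamma$ whenever $\norm u\le D$. We claim that
\begin{equation}\label{eq:claim}
  \cN(\eps)\ge mS+1\quad\text{for all integers $1\le m\le n-1$ and $S\ge1$ with } 81^{S-1}m\le Q .
\end{equation}
Write $|u|_m=\max_{j\le m}|u_j|$, and for $1\le s\le S$ put
\[
  \kappa_s=3^{1-s}\kappa,\qquad \rho_s=3^{1-s}\frac{2D}{3\sqrt m}.
\]
By~\eqref{eq:params} and the condition in~\eqref{eq:claim},
\begin{equation}\label{eq:scales}
  \tfrac12\kappa_s\rho_s=9^{1-s}h\sqrt{Q/m}\ge h,\qquad \sum_{s'>s}\rho_{s'}\le\tfrac12\rho_s .
\end{equation}

\emph{The adversary.} Fix a deterministic algorithm. We answer its first $mS$ queries in $S$ stages of $m$ queries each. Along the way we build a list of affine functions and points $q_0=0,q_1,\dots,q_S\in\R^{n-1}$ supported on the first $m$ coordinates. At the start of each stage, all indices $1,\dots,m$ are unused. Given a query $(u,w)$ in stage $s$, do the following.
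\begin{enumerate}[label=(\arabic*), nosep]
  \item Choose an unused index $j$ that maximizes $|u_j-q_{s-1,j}|$, and mark it used.
  \item Set $q_{s,j}=q_{s-1,j}\pm\rho_s$, with the sign chosen so that $|u_j-q_{s,j}|=|u_j-q_{s-1,j}|+\rho_s$.
  \item Append the two functions $v\mapsto\kappa_s\bigl(\pm(v_j-q_{s,j})-\rho_s/2\bigr)$ to the list.
  \item Answer with the value~\eqref{eq:hard} for the current list.
\end{enumerate}
Let $G$ be the mapping of the final list. The maximum of the functions appended in stage $s$ is
\[
  F_s(v)=\kappa_s\bigl(|v-q_s|_m-\rho_s/2\bigr),
\]
and $f=\max_sF_s$.

\emph{The mapping belongs to $\cM$.} The gradients are constant and have norm at most $\kappa$. The columns of the Jacobian are orthogonal, with squared norms at most $2\sum_s\kappa_s^2\le9\kappa^2/4<1$. So the list is admissible. By~\eqref{eq:scales},
\begin{equation}\label{eq:centers}
  |q_{s'}-q_s|_m\le\rho_s/2\qquad(1\le s\le s'\le S),
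\end{equation}
and hence $f(q_S)\le0$. Also $\norm{q_S}\le\frac32\rho_1\sqrt m=D$. By Lemma~\ref{lem:hard}(a,b), $G\in\cM$, with zero $(q_S,0)$.

\emph{The answers are values of $G$.} Consider a query $(u,w)$ of stage $s$, with chosen index $j$. Any index $j'$ chosen later in the same stage satisfies
\[
  |u_{j'}-q_{s,j'}|\le|u_{j'}-q_{s-1,j'}|+\rho_s\le|u_j-q_{s-1,j}|+\rho_s=|u_j-q_{s,j}| .
\]
So $F_s(u)$ is attained by a function that was in the list when the query was answered. Moreover $d:=|u-q_s|_m\ge\rho_s$. For $s'>s$, inequality~\eqref{eq:centers} then gives
\[
  F_{s'}(u)\le\frac{\kappa_s}{3}\Bigl(d+\frac{\rho_s}2\Bigr)\le\frac{\kappa_sd}{2}\le F_s(u).
\]
By Lemma~\ref{lem:hard}(c), the answer given was $G(u,w)$. The algorithm therefore makes the same $mS$ queries when it is run on $G$.

\emph{No query is an $\eps$-solution.} At a query of stage $s$, \eqref{eq:scales} gives $f(u)\ge F_s(u)\ge\kappa_s\rho_s/2\ge h$. If the query lies in $\Gamma$, then $w\ge0$, and $\norm{G(u,w)}>\eps$ by Lemma~\ref{lem:hard}(b). This proves~\eqref{eq:claim}.

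\emph{Choice of $m$ and $S$.} If $Q<1$, then $\cN(\eps)\ge1>\Phi_n(Q)$. If $1\le Q<n$, take $m=\lfloor Q\rfloor$ and $S=1$ to get $\cN(\eps)>Q\ge\Phi_n(Q)$. If $Q\ge n$, take $m=n-1\ge n/2$ and $S=1+\lfloor\log_{81}(Q/m)\rfloor$. Then $1+Q/n\le1+81^S\le82^S$, so $mS\ge\Phi_n(Q)/(2\ln82)\ge\Phi_n(Q)/9$.
\end{proof}

For randomized algorithms we apply Lemma~\ref{lem:hard} to random orthogonal directions with decreasing offsets. This device is standard in nonsmooth convex optimization; see Woodworth and Srebro~\cite{WS}.

\begin{theorem}\label{thm:random}
Suppose Assumption~\ref{A3} holds. Let $m=\lfloor Q\rfloor\ge1$, $M=\lceil800\,m^3\ln(4m^2)\rceil$ and $n\ge mM+1$. For every randomized algorithm there is $G\in\cM$ on which its cost exceeds $Q$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Use the coordinates of the previous proof. Choose $m$ disjoint blocks of $M$ coordinates in $\R^{n-1}$. Let $a_i$ be supported on block $i$, with entries $\pm M^{-1/2}$, all signs being independent and uniform. The vectors $a_i$ are orthonormal. Put $\rho=D/\sqrt m$, so that $\kappa D\ge\kappa\rho\ge3h$. Consider the list $\varphi,f_1,\dots,f_m$, where
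\[
  \varphi(u)=\kappa\bigl(\sqrt{\norm u^2+D^2}-2D\bigr),\qquad
  f_i(u)=\kappa\Bigl(\ip{a_i}{u}+\rho-\frac{(i-1)\rho}{2m}\Bigr).
\]
The gradients have norm at most $\kappa$ and Lipschitz constant at most $\kappa/D\le1/h$. The Jacobian has norm at most $\sqrt2\,\kappa<1$. So the list is admissible. All its functions are nonpositive at $u^*=-\rho\sum_ia_i$, and $\norm{u^*}=D$. Thus the associated mapping $G$ lies in $\cM$.

Consider an auxiliary run of the algorithm in which query $k\le m$ is answered using the list $\varphi,f_1,\dots,f_k$. Its $k$th query $(u^k,w^k)$ depends only on $a_1,\dots,a_{k-1}$ and on the random choices of the algorithm. Put $\eta=1/(20m^{3/2})$. For $i\ge k$, Hoeffding's inequality gives
\[
  \Pr\bigl(|\ip{a_i}{u^k}|>\eta\norm{u^k}\bigr)\le2\exp(-M\eta^2/2)\le\frac1{2m^2}.
\]
So with probability at least $1/2$ we have $|\ip{a_i}{u^k}|\le\eta\norm{u^k}$ for all $1\le k\le i\le m$. Assume this event and fix $k$.

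If $\norm{u^k}\le5D$, then $|\ip{a_i}{u^k}|\le\rho/(4m)$ for $i\ge k$. Hence $f_i(u^k)\le f_k(u^k)$ for $i>k$, and $f_k(u^k)\ge\kappa\rho/2\ge h$. If $\norm{u^k}>5D$, then $\varphi(u^k)\ge\frac35\kappa\norm{u^k}\ge h$, while $f_i(u^k)\le\kappa(\eta\norm{u^k}+D)\le\frac14\kappa\norm{u^k}$ for $i>k$.

In both cases the maximum of the full list at $u^k$ is at least $h$ and is attained among $\varphi,f_1,\dots,f_k$. By Lemma~\ref{lem:hard}(c) and induction on $k$, the auxiliary run agrees with the run on $G$ for $m$ queries. By Lemma~\ref{lem:hard}(b), none of them is an $\eps$-solution, so the cost is at least $m+1>Q$. Averaging over the signs gives a fixed $G$ with the stated property.
\end{proof}

It remains to match Theorem~\ref{thm:lower} in low dimension. Lemma~\ref{lem:angle} reduces~\eqref{eq:problem} to a convex feasibility problem with a margin.

\begin{lemma}\label{lem:cut}
Let $G$ satisfy Assumptions~\ref{A1} and~\ref{A2} and have modulus $\omega$ on $\R^n$. Put $\Delta=\sigma r_-/2$. Given $y\in\R^n$, one can find either an $\eps$-solution, using one evaluation, or a unit vector $a$ with $\ip{a}{y-x^*}\ge\Delta$ for all $x^*\in S^*$, using at most two evaluations.
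\end{lemma}
\begin{proof}
Let $x=\PG(y)$. If $\norm{y-x}\ge\Delta$, then $a=(y-x)/\norm{y-x}$ works by~\eqref{eq:proj}. Otherwise evaluate $G(x)$, and stop if $\norm{G(x)}\le\eps$. If not, Lemma~\ref{lem:angle} applies to $z=x-r_-G(x)/\norm{G(x)}$. With $a=G(z)/\norm{G(z)}$, it gives $\ip{a}{x-x^*}\ge\ip{a}{x-z}>2\Delta$. Since $\norm{y-x}<\Delta$, the claim follows.
\end{proof}

The order $\Phi_n(D^2/\Delta^2)$ for feasibility with a margin is known~\cite{AllDim}. For completeness we include a short proof by a center of gravity method with exponential weights, using a comparison of Gaussians as in Kakade and Ng~\cite{KN}. We need Gr\"unbaum's inequality in the following form \cite[Lemma~5.12]{LV}: a log-concave probability density on $\R^n$ gives mass at least $\exp(-1)$ to every closed half-space that contains its mean.

\begin{theorem}\label{thm:minimax}
For every $\Gamma$, every modulus $\omega$, every $\eps>0$ and every $\sigma\in(0,1)$,
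\[
  \cN(\eps)\le1+7\,\Phi_n\bigl((8D/(\sigma r_-))^2\bigr).
\]
Consequently, \eqref{eq:main} holds under Assumption~\ref{A3}. Both statements remain true if monotonicity is replaced by Assumption~\ref{A2} in the definition of $\cM$.
\end{theorem}
\begin{proof}
Fix $x^*\in S^*\cap B(x_0,D)$. Put $b=\Delta/4=\sigma r_-/8$ and $b_0^2=b^2+D^2/n$. Let $W_0$ be the Gaussian density with mean $x_0$ and covariance $b_0^2I$. In round $k\ge0$, let $Z_k=\int W_k$ and apply Lemma~\ref{lem:cut} at the mean $y_k$ of $W_k/Z_k$. Stop if it returns an $\eps$-solution. If it returns a vector $a_k$, set
\[
  \ell_k(y)=\bigl(1+\ip{a_k}{y-y_k}/\Delta\bigr)_+,\qquad W_{k+1}=W_k\exp(-\ell_k).
\]
Each $W_k$ is log-concave. We have $\ell_k\ge0$ everywhere, and $\ell_k\ge1$ on a closed half-space containing $y_k$. Hence
\[
  Z_{k+1}/Z_k\le1-\exp(-1)\bigl(1-\exp(-1)\bigr)<\exp(-1/4).
\]

Suppose that $K$ rounds pass without stopping, so that $\ln Z_K\le-K/4$. Let $X$ be Gaussian with mean $x^*$, covariance $b^2I$ and density $V$. Since $\ip{a_k}{x^*-y_k}\le-\Delta$,
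\[
  \mathbb E\,\ell_k(X)\le\frac{\mathbb E\,(\ip{a_k}{X-x^*})_+}{\Delta}=\frac{1}{4\sqrt{2\pi}}<\frac1{10}.
\]
Furthermore,
\[
  \mathbb E\ln\frac{V(X)}{W_0(X)}=\frac n2\ln\frac{b_0^2}{b^2}+\frac{nb^2+\norm{x^*-x_0}^2}{2b_0^2}-\frac n2\le\frac12\Phi_n(D^2/b^2).
\]
By Jensen's inequality,
\[
  -\frac K4\ge\ln Z_K=\ln\mathbb E\,\frac{W_K(X)}{V(X)}\ge-\frac12\Phi_n(D^2/b^2)-\frac K{10}.
\]
So $K\le\frac{10}3\Phi_n(D^2/b^2)$, and the procedure stops after at most $1+\frac{20}{3}\Phi_n(D^2/b^2)$ evaluations. Monotonicity entered only through Assumption~\ref{A2}, and enlarging $\cM$ preserves the lower bound of Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}\label{rem:match}
Let $P(\eps)=1+\Phi_n\bigl((D/\omega^{-1}(\eps))^2\bigr)$. Taking $\sigma=1/2$ in~\eqref{eq:main} gives
\[
  c\,\cN(2\eps)\le P(\eps)\le C\,\cN(\eps/2)
\]
for every modulus and every $n\ge2$, with absolute constants $c,C>0$. A smaller $\sigma$ replaces the factor $2$ by any factor greater than $1$, with constants that depend only on that factor. In the same sense, the leading term of~\eqref{eq:count} is optimal for every modulus once $n\ge(D/r_-)^2$. The procedure in Theorem~\ref{thm:minimax} serves only to identify $\cN(\eps)$. Unlike Algorithm~\ref{alg:main}, it uses $D$ and $\omega$ and computes $n$-dimensional integrals.
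\end{remark}

\section{Application to H\"older and logarithmic moduli}\label{sec:app}

For H\"older mappings the change of accuracy in Remark~\ref{rem:match} affects only the constants.

\begin{corollary}\label{cor:holder}
Suppose Assumption~\ref{A3} holds. Let $\omega(t)=Ht^\nu$ with $H>0$ and $0<\nu\le1$. Let $0<\eps\le HD^\nu$ and $R=(HD^\nu/\eps)^{2/\nu}$. Then
\[
  \cN(\eps)=\Theta\bigl(n\ln(1+R/n)\bigr),
\]
with constants that depend only on $\nu$. In particular, $\cN(\eps)=\Theta(R)$ for $n\ge R$. Algorithm~\ref{alg:main} needs $O(R+|\log_2(\beta/D)|)$ evaluations, with a constant that depends only on $\nu$, $\sigma$ and $\gamma$.
\end{corollary}
\begin{proof}
Here $(D/r_\pm)^2=(1\pm\sigma^2)^{-1/\nu}R$ and $R\ge1$, so $\Phi_n(R)\ge\ln2$. The claims on $\cN(\eps)$ follow from~\eqref{eq:main} with $\sigma=1/2$ and the properties of $\Phi_n$ in Section~\ref{sec:prelim}. The last claim follows from~\eqref{eq:count}, because $|\log_2(\beta/r_-)|\le|\log_2(\beta/D)|+\log_2(D/r_-)$.
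\end{proof}

For $L$-Lipschitz mappings in high dimension, a single known linear inequality therefore raises the complexity from $O(LD/\eps)$~\cite{YR} to $\Theta((LD/\eps)^2)$. Formula~\eqref{eq:hard} shows why this is consistent with the faster rates for variational inequalities. The residual is kept above $\eps$ by the last component of $G$. On the face $w=0$ the normal cone of $\Gamma$ absorbs this component, so the variational inequality residual does not see it.

For rougher mappings it matters that $\sigma$ can be small. Let $\omega(t)=1/\ln(1/t)$ for $0<t\le\exp(-2)$, continued by its tangent line, and let $D=1$. The choice $\sigma^2=\eps$ gives $\ln(1/r_\pm)=1/\eps+O(1)$ as $\eps\to0$. Under Assumption~\ref{A3} and for $n\ge\exp(2/\eps)$, \eqref{eq:main} then yields
\[
  \ln\cN(\eps)=\frac2\eps+O\Bigl(\ln\frac1\eps\Bigr),
\]
which identifies the constant in the exponent.

\section{Conclusion}\label{sec:conclusion}

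With a safeguarded line search, both spectral CG directions of~\cite{HAS} give convergent iterates and an explicit evaluation bound for every solvable problem with a continuous pseudomonotone mapping. In high dimension this bound is optimal: up to a constant factor for H\"older mappings, and in the sense of Remark~\ref{rem:match} for every modulus. The deterministic complexity in all dimensions $n\ge2$ is given by~\eqref{eq:main}.

These are worst-case results. They do not compare the practical merits of different directions, and we report no numerical experiments. We leave open the randomized complexity in low dimension, the exact order at one fixed accuracy for very slowly varying moduli, and the complexity over sets with curved boundary.

\begin{thebibliography}{99}

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999, 355--369.

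\bibitem{WWX} C. Wang, Y. Wang and C. Xu, A projection method for a system of nonlinear monotone equations with convex constraints, \emph{Math. Methods Oper. Res.} 66 (2007), 33--46.

\bibitem{IKAA} A.~H. Ibrahim, P. Kumam, A.~B. Abubakar and J. Abubakar, A derivative-free projection method for nonlinear equations with non-Lipschitz operator: Application to LASSO problem, \emph{Math. Methods Appl. Sci.} 46(8) (2023).

\bibitem{IAA} A.~H. Ibrahim, M. Alshahrani and S. Al-Homidan, Two classes of spectral three-term derivative-free method for solving nonlinear equations with application, \emph{Numer. Algorithms} 96 (2024).

\bibitem{HAS} K. Hamiss, M. Alshahrani and M.~N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.

\bibitem{DL} C.~D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, \emph{Comput. Optim. Appl.} 60 (2015), 277--310.

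\bibitem{Dia} J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, \emph{Proc. COLT}, 2020.

\bibitem{YR} T. Yoon and E.~K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, \emph{Proc. ICML}, 2021.

\bibitem{COZ} Y. Cai, A. Oikonomou and W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, \emph{Proc. ICML}, 2024.

\bibitem{Zhang} Y. Zhang, Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of H\"older continuous operators, arXiv:2606.22392, 2026.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{SS2} M.~V. Solodov and B.~F. Svaiter, A hybrid projection-proximal point algorithm, \emph{J. Convex Anal.} 6 (1999), 59--70.

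\bibitem{Nes} Yu. Nesterov, Universal gradient methods for convex optimization problems, \emph{Math. Program.} 152 (2015), 381--404.

\bibitem{BGP} G. Braun, C. Guzm\'an and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, arXiv:1407.5144, 2014.

\bibitem{WS} B. Woodworth and N. Srebro, Lower bound for randomized first order convex optimization, arXiv:1709.03594, 2017.

\bibitem{AllDim} \emph{Optimal oracle complexity across all dimensions with quadratic work per iteration}, arXiv:2612.37288, 2026.

\bibitem{KN} S.~M. Kakade and A.~Y. Ng, Online bounds for Bayesian algorithms, \emph{Advances in Neural Information Processing Systems} 17, 2004.

\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007), 307--358.

\end{thebibliography}

\end{document}
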